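\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bk}{^{\leftarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Sign of Dependence in Two-Station Brownian Networks,\\ and a Signed Burke Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider the stationary workloads of an open single-class Brownian network, the model of several queues that are simultaneously in heavy traffic. For two stations with nonsingular covariance matrix and arbitrary routing, feedback included, we prove that one explicit number decides the type of dependence at all loads. This number is the defect in the Harrison--Williams skew-symmetry condition. If it is positive, the workloads are positively quadrant dependent, the product-form approximation is a lower bound for the joint tail, and speeding up one server can only make the other queue stochastically longer. If it is negative, all three statements are reversed. In both cases the hazard rate of each workload lies between its two multi-scale heavy-traffic limits. For any number of stations we prove a signed version of Burke's theorem, for an upstream part that is in product form, receives no work from the other stations, and is linked to them by defects of one sign. Finally, we show that the stationary output of a Brownian queue lies between its arrival process and its service process in the convex order.
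\end{abstract}

\section{Introduction}

This paper is about the dependence between queues that approach saturation together. The network is then described by a reflected Brownian motion $Z$ in an orthant \cite{HR,Reiman}. We ask whether a long queue at one station makes a long queue at another more or less likely, and in which direction one errs by treating the stations as independent.

The question is prompted by Koops, Boxma and Mandjes \cite{KBM}, who study two constant-rate servers in series. They distinguish Regime I, in which only the second server is critically loaded, from Regime II, in which both are. The workloads decouple in Regime I. In Regime II, for finite-variance input, the limit has correlation $1/\sqrt{\gamma(\gamma+2)}$, where $\gamma>1$ is the ratio of the spare capacities; compare \cite{Kella}. The authors contrast this positive value with the classical tandem with random service times \cite{Harrison}, for which they argue heuristically that the correlation tends to be negative. Their experiments also show the Regime I approximation overestimating the downstream tail, increasingly so as the first server slows down. We show that these observations are instances of one rule.

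\medskip

Harrison and Williams \cite{HW} proved that the stationary workloads are independent exactly when a skew-symmetry condition holds. The related Brownian forms of Burke's theorem are in \cite{HW92,OY}. Without skew symmetry, the planar stationary law has been studied through tail asymptotics \cite{DM}, special cases with closed forms \cite{Harrison,DiM,BEFHR}, and an integral formula for its Laplace transform \cite{FR}. Independence returns when the spare capacities live on separated scales. This was shown for generalized Jackson networks in \cite{DGX}, for reflected Brownian motion in \cite{GCDG}, and for L\'evy-driven trees in \cite{DKM}. For fluid networks with constant service rates and independent increasing inputs, positive dependence follows from the monotonicity theorem of \cite{KW} and Harris' inequality. That argument fails once service is random, because a slow service raises one queue and lowers the next. We know of no earlier result that gives the sign of the dependence for general parameters, even for two queues in series.

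\medskip

Let $A$ be the matrix by which skew symmetry fails, defined in \eqref{eq:A} below. Our results are the following.
\begin{itemize}
\item For two stations with nonsingular covariance matrix and any routing, the sign of $a=A_{12}$ determines the dependence (Theorem \ref{thm:main}). If $a\ge0$, then
\[
\Pb(Z>x+y)\ \ge\ \Pb(Z>x)\,\Pb(Z>y)\qquad\text{for all }x,y\in\R_+^2,
\]
and if $a\le0$ the opposite inequality holds. The covariance has the sign of $a$, whatever the loads. For queues in series, this is the sign of the arrival variability minus the variability of the first server.
\item In the same setting, each workload is stochastically monotone in the spare capacity of the other station, in the direction given by $a$. Its hazard rate lies between the two values found under scale separation. The multi-scale approximations are thus exact bounds at all loads.
\item For any number of stations, suppose that a set $U$ of stations receives no work from its complement $V$, is skew symmetric, and has a nonsingular covariance matrix. A single entry station with nonzero variance always qualifies. Then $Z_V$ is stochastically increasing in $Z_U$ if $A_{VU}\ge0$, and stochastically decreasing if $A_{VU}\le0$ (Theorem \ref{thm:burke}). The case $A_{VU}=0$ is the independence in Burke's theorem.
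\item The stationary output of a Brownian queue lies between its arrival and service processes in the convex order on paths (Theorem \ref{thm:convex}). For the variance function this was known from \cite{WY}.
\end{itemize}

The two-station proof uses no transforms. The joint tail function solves an elliptic equation with first-order boundary conditions. Applying either boundary operator to it gives a solution of a mixed Dirichlet--Neumann problem whose only datum is proportional to $a$. The maximum principle then does the rest. Boundary problems of a related kind appear in Harrison's dual diffusion \cite{Harrison} and in the study of absorption probabilities \cite{FRdual}. The results for more stations combine the time reversal of \cite{Williams} with the monotonicity theorem of \cite{KW}.

Section \ref{sec:model} describes the model and collects the known results that we use. Section \ref{sec:two} treats two stations, Section \ref{sec:many} larger networks, and Section \ref{sec:disc} lists what remains open. A regularity lemma is proved in Appendix \ref{app}.

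\section{Brownian networks}\label{sec:model}

Inequalities between vectors or matrices are meant entrywise. Let $P$ be a nonnegative $n\times n$ matrix with zero diagonal and spectral radius less than one. We think of $P_{jk}$ as the fraction of the output of station $j$ that is sent to station $k$. Put $R=I-P^{\top}$, so that $R^{-1}\ge I$. Let $X$ be a two-sided Brownian motion with covariance matrix $\Sigma$ and drift $-R\delta$, where every $\delta_j>0$. The workload $Z\ge0$ satisfies
\begin{equation}\label{eq:SP}
Z(t)=Z(0)+X(t)+RY(t),\qquad t\ge0,
\end{equation}
where $Y(0)=0$, and $Y_j$ is continuous, nondecreasing, and increases only when $Z_j=0$.

The number $\delta_j$ is the spare capacity of station $j$. Speeding up server $j$ means increasing $\delta_j$ and keeping the other parameters fixed. With $D=\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})$, define the \emph{defect}
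\begin{equation}\label{eq:A}
A=\Sigma-\tfrac12\big(RD+DR^{\top}\big).
\end{equation}
It is symmetric, has zero diagonal, and does not depend on $\delta$. Skew symmetry is the condition $A=0$.

\subsection{Queues in series}\label{sec:series}

Let $S_0,\dots,S_n$ be independent driftless Brownian motions with variance parameters $c_0,\dots,c_n\ge0$. The process $S_0$ is the centred arrival process, and $S_j$ is the centred potential service at station $j$. A line of $n$ stations has $P_{j,j+1}=1$ as its only nonzero routing entries, and
\[
X_j(t)=S_{j-1}(t)-S_j(t)+(\delta_{j-1}-\delta_j)t,\qquad \delta_0:=0 .
\]
Here $\Sigma_{jj}=c_{j-1}+c_j$ and $\Sigma_{j,j+1}=-c_j$. Hence
\begin{equation}\label{eq:Aline}
A_{j,j+1}=A_{j+1,j}=\tfrac12(c_{j-1}-c_j),
\end{equation}
and the other entries of $A$ vanish. The finite-variance Regime II limit of \cite{KBM} is the case $n=2$, $c_1=c_2=0$.

\subsection{Useful results on reflection}

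The following facts are known.
\begin{itemize}
\item[(R1)] For each continuous path $X$ and each $Z(0)\ge0$, problem \eqref{eq:SP} has a unique solution. It is Lipschitz in $(Z(0),X)$ for the supremum norm. The regulator $Y$ is the least nondecreasing function starting at zero for which $Z\ge0$. In particular, each $Y_j(t)$ is a convex functional of $X$. See \cite{HR,Reiman}.
\item[(R2)] If $Z(0)\le Z'(0)$ and $X'-X$ is nondecreasing, then $Z\le Z'$ and $Y-Y'$ is nondecreasing \cite{KW}.
\item[(R3)] If $\Sigma$ is nonsingular, the stationary law is unique, $Z$ spends zero time on the boundary, and $Y_k$ does not charge $\{t:Z_j(t)=0\}$ for $j\ne k$ \cite{HW,RW}.
\item[(R4)] If $\Sigma$ is nonsingular and $A=0$, the stationary workloads are independent and exponential with rates $2\delta_j/\Sigma_{jj}$. The time reversal of the stationary process is then a Brownian network with the same $\Sigma$ and $\delta$, and with reflection matrix $\hat R=DR^{\top}D^{-1}$ \cite{HW,Williams}.
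\end{itemize}

We construct the stationary process in the usual backward way. For a path $g$, write $g\bk(t)=g(0)-g(-t)$. Let $\Psi_T(\xi)$ be the workload at time $0$ of the network that is empty at time $-T$ and whose free input over $(-t,0]$ is $\xi(t)$. By (R2), $\Psi_T$ increases to a limit $\Psi$ as $T\to\infty$, and
\begin{equation}\label{eq:mono}
\Psi(\xi)\le\Psi(\xi')\quad\text{whenever $\xi'-\xi$ is nondecreasing.}
\end{equation}
We set $Z(0)=\Psi(X\bk)$ and define $Z(t)$ by shifting time.

To see that this is finite, choose $\epsilon>0$ with $\delta>\epsilon R^{-1}\mathbf 1$. Let $Z^+$ be the coordinatewise reflection of $X(t)+(R\delta-\epsilon\mathbf1)t$, started empty together with $Z$. Then $R^{-1}(Z^+-X)$ is nondecreasing, so the minimality in (R1) gives $Z\le R^{-1}Z\le R^{-1}Z^+$. Each coordinate of $Z^+$ is a one-dimensional reflected Brownian motion with drift $-\epsilon$. The stationary workload therefore has finite moments of all orders. By (R1) it solves \eqref{eq:SP}, and so $\E Y(1)=\delta$. From now on $Z$ is stationary, and we also write $Z$ for $Z(0)$.

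\section{Two stations}\label{sec:two}

Throughout this section $n=2$ and $\Sigma$ is nonsingular. Write
\[
q_1=P_{12},\qquad q_2=P_{21},\qquad \Delta=1-q_1q_2>0,\qquad h_j=\tfrac12\Sigma_{jj},\qquad \theta_j=\delta_j/h_j .
\]
The defect is the single number
\[
a=A_{12}=\Sigma_{12}+q_1h_1+q_2h_2 .
\]
For $\{j,k\}=\{1,2\}$ we also put
\[
h_j^*=h_j+\frac{q_ka}{\Delta}=\frac{\Var\big(X_j(1)+q_kX_k(1)\big)}{2\Delta}>0 .
\]
Let $F(x)=\Pb(Z_1>x_1,\,Z_2>x_2)$ for $x$ in the closed quadrant $Q=\R_+^2$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be nonsingular, and let $s\in\{-1,1\}$ satisfy $sa\ge0$.
\begin{itemize}
\item[(i)] For all $x,y\in Q$,
\[
s\big(F(x+y)-F(x)F(y)\big)\ge0 .
\]
If $a\neq0$ and $x_1,x_2>0$, then $s\big(F(x)-\Pb(Z_1>x_1)\Pb(Z_2>x_2)\big)>0$. Consequently $\Cov(Z_1,Z_2)$ has the sign of $a$, and uncorrelated workloads are independent.
\item[(ii)] For all $x\in Q$, we have $s\big(F(x)-e^{-\theta_1x_1-\theta_2x_2}\big)\ge0$. The hazard rate of $Z_j$ lies between $\delta_j/h_j$ and $\delta_j/h_j^*$ everywhere on $(0,\infty)$.
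\item[(iii)] For fixed $\Sigma$, $R$ and $x$, the quantity $s\,e^{\theta_1x_1+\theta_2x_2}F(x)$ is nondecreasing in $\delta_1$ and in $\delta_2$. In particular, $Z_2$ is stochastically increasing in $\delta_1$ if $a\ge0$, and stochastically decreasing in $\delta_1$ if $a\le0$. The same holds with the indices exchanged.
\item[(iv)] For fixed $h_1,h_2,R,\delta$ and $x$, the probability $F(x)$ is nondecreasing in $\Sigma_{12}$.
\end{itemize}
\end{theorem}

The proof takes four lemmas. The first two derive a boundary problem for $F$. The third extracts the sign of $a$ from it, and the fourth is a comparison principle.

\subsection{The boundary problem}

Let $m_1=\delta_1-q_2\delta_2$ and $m_2=\delta_2-q_1\delta_1$, so that $X$ has drift $-(m_1,m_2)$. The formal adjoint of the generator of $X$ is
\[
\cL=h_1\partial_1^2+\Sigma_{12}\partial_1\partial_2+h_2\partial_2^2+m_1\partial_1+m_2\partial_2 .
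\]
For $\{j,k\}=\{1,2\}$, define the first-order operators
\[
\Lambda_j=h_j\partial_j+\delta_j,\qquad B_j=\Lambda_j-q_k\Lambda_k,\qquad C_j=B_j+a\,\partial_k .
\]
All these operators have constant coefficients, so they commute. Expanding gives
\begin{equation}\label{eq:factor}
\cL=\partial_1B_1+\partial_2B_2+a\,\partial_1\partial_2=\partial_1B_1+\partial_2C_2=\partial_1C_1+\partial_2B_2 .
\end{equation}

Let $\Gamma_j=\{x\in Q: x_j=0,\ x\ne0\}$ be the two open faces. Define the boundary measures by
\[
\delta_j\nu_j(\cdot)=\E\int_0^1 \mathbf 1\{Z(t)\in\cdot\}\,dY_j(t).
\]
By (R3) and $\E Y(1)=\delta$, each $\nu_j$ is a probability measure on $\Gamma_j$. The first lemma is elliptic regularity, and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:reg}
The vector $Z$ has a density $f$ that is smooth on $Q\setminus\{0\}$ and positive in the interior. It satisfies $\cL f=0$. On $\Gamma_j$ we have $C_jf=0$, and $\nu_j$ has density $f/\theta_j$. For every $\eta>0$ and every multi-index $\beta$ there is a constant $K$ such that
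\begin{equation}\label{eq:local}
|\partial^\beta f(z)|\le K\,\Pb(|Z-z|\le\eta)\qquad\text{for }z\in Q,\ |z|\ge2\eta .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:F}
The function $F$ is smooth on $Q\setminus\{0\}$, and $F$ and all its derivatives vanish at infinity. It satisfies $\cL F=0$, and for $\{j,k\}=\{1,2\}$,
\begin{equation}\label{eq:bc}
B_kF=0,\qquad \partial_jC_jF=0,\qquad \partial_jB_jF=-af\qquad\text{on }\Gamma_j .
\end{equation}
Moreover, $\nabla F$ extends continuously to the origin, where $\Lambda_1F=\Lambda_2F=0$.
\end{lemma}

\begin{proof}
We have $F(x)=\int_Qf(x+z)\,dz$, and $x+Q\subset\{z:|z|\ge|x|\}$. By \eqref{eq:local} we may differentiate under the integral sign for $x\ne0$, and each derivative is $O\big(\Pb(|Z|\ge|x|-1)\big)$ as $|x|\to\infty$. In particular $\cL F=0$ and $\partial_1\partial_2F=f$.

Take $j=2$; the other case is symmetric. For $x_1>0$,
\[
\partial_2C_2F(x_1,0)=-\int_{x_1}^\infty C_2f(t,0)\,dt=0 .
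\]
Since $C_2=B_2+a\partial_1$, this gives $\partial_2B_2F=-af$ on $\Gamma_2$. By \eqref{eq:factor} it also gives $\partial_1B_1F=0$ on $\Gamma_2$. Thus $B_1F$ is constant along $\Gamma_2$, and the constant is zero because of the decay at infinity. This proves \eqref{eq:bc}.

It remains to treat the origin. Let $f_1(x_1)=-\partial_1F(x_1,0)$ be the density of $Z_1$. Since $h_2\partial_2F(x_1,0)=-\delta_2\nu_2(z_1>x_1)$, the identity $B_1F=0$ on $\Gamma_2$ reads
\[
h_1f_1(x_1)=m_1F(x_1,0)+q_2\delta_2\,\nu_2(z_1>x_1).
\]
The right side tends to $m_1+q_2\delta_2=\delta_1$ as $x_1\downarrow0$. For $x_1>0$ and $x_2\le\eta$,
\[
\int_\eta^\infty f(x_1,t)\,dt\ \le\ -\partial_1F(x)\ \le\ f_1(x_1).
\]
As $x_1\downarrow0$, the right side tends to $\theta_1$ and the left side to $\theta_1\nu_1(z_2>\eta)$. The latter is close to $\theta_1$ when $\eta$ is small. On $\Gamma_1$ we have directly $-\partial_1F(0,x_2)=\theta_1\nu_1(z_2>x_2)$. Hence $\partial_1F(x)\to-\theta_1$ as $x\to0$, and likewise $\partial_2F(x)\to-\theta_2$.
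\end{proof}

\subsection{Signs and comparison}

The operator $\cL$ is uniformly elliptic and has no zeroth-order term. We use the strong minimum principle and Hopf's lemma \cite[Section 3.2]{GT} in the following form. Let $u$ be nonconstant with $\cL u\le0$ in the interior of $Q$, and let $u$ be $C^1$ up to the open faces. Then $u$ does not attain its infimum in the interior. If it attains its infimum at a point of $\Gamma_j$, then $\partial_ju>0$ there.

The next lemma is the main step.

\begin{lemma}\label{lem:sign}
For $j=1,2$ we have $sB_jF\ge0$ and $sC_jF\le0$ on $Q$. If $a\ne0$, then $sB_jF>0$ in the interior of $Q$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:F}, each of the functions $B_jF$ and $C_jF$ is continuous on $Q$, vanishes at infinity, and is annihilated by $\cL$.

Let $u=sB_2F$. Then $u=0$ on $\Gamma_1\cup\{0\}$, and $\partial_2u=-|a|f\le0$ on $\Gamma_2$. If $u$ took a negative value, it would attain a negative minimum, necessarily on $\Gamma_2$. Hopf's lemma would give $\partial_2u>0$ there, a contradiction. So $u\ge0$. If $a\ne0$, then $u$ is not constant, because $f$ has integral $\theta_2$ along $\Gamma_2$. Hence $u>0$ in the interior.

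Next let $u=-sC_1F$. On $\Gamma_2\cup\{0\}$ we have $B_1F=0$, so $u=-|a|\,\partial_2F\ge0$ there. On $\Gamma_1$ we have $\partial_1u=0$. A negative minimum would have to lie on $\Gamma_1$, which again contradicts Hopf's lemma. The statements for $B_1$ and $C_2$ follow by symmetry.
\end{proof}

The operators $B_j$ have zeroth-order coefficients $m_j$, one of which may be negative. The comparison principle therefore needs a weight.

\begin{lemma}\label{lem:comp}
Let $u$ be continuous on $Q$, smooth on $Q\setminus\{0\}$, and vanishing at the origin and at infinity. Suppose that $\cL u\le0$ in the interior, $B_1u\ge0$ on $\Gamma_2$, and $B_2u\ge0$ on $\Gamma_1$. Then $u\ge0$.
\end{lemma}

\begin{proof}
We first construct a function $W\ge1$ such that, for $\{j,k\}=\{1,2\}$,
\begin{equation}\label{eq:W}
\cL W=0,\qquad B_jW\ge0,\qquad B_jW>0\ \text{ if }q_k=0 .
\end{equation}
If $m_1,m_2\ge0$, take $W=1$. Then $B_jW=m_j$, which equals $\delta_j$ when $q_k=0$. If $m_1<0$, then $q_2>0$, and we take $W=e^{-m_1x_1/h_1}$. This gives $\cL W=0$, $B_1W=0$ and
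\[
B_2W=(m_2+q_1m_1)W=\Delta\delta_2W>0 .
\]
The case $m_2<0$ is symmetric.

Suppose that $u$ is negative somewhere. Then $u/W$ attains a negative minimum $-\kappa$ at a point $z\ne0$. The function $v=u+\kappa W$ satisfies $v\ge0$, $v(z)=0$, $v(0)>0$ and $\cL v\le0$. So $z$ lies on a face, say $\Gamma_2$. At $z$ we have $v=\partial_1v=0$ and $\partial_2v>0$, whence
\[
B_1v(z)=-q_2h_2\,\partial_2v(z).
\]
This is negative if $q_2>0$ and zero if $q_2=0$. By \eqref{eq:W}, however, $B_1v(z)=B_1u(z)+\kappa B_1W(z)$ is nonnegative, and positive if $q_2=0$. Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Fix $y\in Q\setminus\{0\}$ and put
\[
u(x)=s\big(F(x+y)-F(y)F(x)\big).
\]
Then $\cL u=0$, and $u$ vanishes at the origin and at infinity. For $x\in\Gamma_j$, Equation \eqref{eq:bc} and Lemma \ref{lem:sign} give
\[
B_ku(x)=sB_kF(x+y)\ge0 .
\]
Lemma \ref{lem:comp} yields $u\ge0$.

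Now let $a\ne0$ and $y=(x_1,0)$ with $x_1>0$, and suppose that $u(0,x_2)=0$ for some $x_2>0$. This point is a minimum of $u$, so $\partial_2u=0$ and $\partial_1u\ge0$ there. Hence $B_2u=-q_1h_1\partial_1u\le0$ at that point. But $B_2u(0,x_2)=sB_2F(x_1,x_2)>0$ by Lemma \ref{lem:sign}. This proves the strict inequality.

The sign of the covariance follows from Hoeffding's formula
\[
\Cov(Z_1,Z_2)=\int_Q\big(F(x)-F(x_1,0)F(0,x_2)\big)\,dx .
\]
If $a=0$, both values of $s$ are allowed, and the workloads are independent.

(ii) We have $\Delta\Lambda_j=B_j+q_kB_k$, so Lemma \ref{lem:sign} gives $s\Lambda_jF\ge0$. This says that $s\,e^{\theta_1x_1+\theta_2x_2}F(x)$ is nondecreasing in each coordinate of $x$. Since $F(0)=1$, the first claim follows.

For the second, let $f_2>0$ and $F_2$ be the density and the tail function of $Z_2$. On $\Gamma_1$ we have $B_2F=0$, and therefore
\[
\Delta\big(\delta_2F_2-h_2f_2\big)=\Delta\Lambda_2F=q_1B_1F .
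\]
On the same face $C_1F=B_1F-af_2$, so Lemma \ref{lem:sign} gives $0\le sB_1F\le|a|f_2$. Thus $\delta_2F_2/f_2$ lies between $h_2$ and $h_2+q_1a/\Delta=h_2^*$. The argument for $Z_1$ is the same.

(iii) Let $t>0$, and mark with a prime all objects of the network in which $\delta_1$ is replaced by $\delta_1+h_1t$. Then $\theta_1'=\theta_1+t$. Put $G=e^{-tx_1}F$. We have $\Lambda_j'G=e^{-tx_1}\Lambda_jF$ for $j=1,2$, and hence $B_j'G=e^{-tx_1}B_jF$. By \eqref{eq:factor},
\[
\cL'G=e^{-tx_1}\big(\cL F-tB_1F-ta\,\partial_2F\big)=-t\,e^{-tx_1}C_1F .
\]
By Lemma \ref{lem:sign}, the function $u=s(F'-G)$ satisfies $\cL'u\le0$. It also satisfies $B_k'u=0$ on $\Gamma_j$, and it vanishes at the origin and at infinity. Lemma \ref{lem:comp} for the primed network gives $s(F'-e^{-tx_1}F)\ge0$. This is the monotonicity in $\delta_1$, and $x_1=0$ gives the statement about $Z_2$.

(iv) Now let a prime refer to a value $\Sigma_{12}'>\Sigma_{12}$ for which the covariance matrix is still positive definite. The operators $B_j$ do not involve $\Sigma_{12}$, and $\cL'F=(\Sigma_{12}'-\Sigma_{12})f\ge0$. Apply Lemma \ref{lem:comp} for the primed network to $u=F'-F$.
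\end{proof}

\begin{remark}
By the multi-scale limit theorem of \cite{GCDG}, the variable $\delta_2Z_2$ becomes exponential with mean $h_2$ as $\delta_1/\delta_2\to0$, and exponential with mean $h_2^*$ as $\delta_1/\delta_2\to\infty$. So the hazard rate bounds in (ii) are the best that do not involve $\delta_1$. Part (iii) says that the law of $Z_2$ moves monotonically from one limit to the other.
\end{remark}

\subsection{Examples}

\begin{example}[Two queues in series]
Take $n=2$ in Section \ref{sec:series}, with at most one of $c_0,c_1,c_2$ equal to zero. Then
\[
a=\tfrac12(c_0-c_1),\qquad h_2=\tfrac12(c_1+c_2),\qquad h_2^*=\tfrac12(c_0+c_2).
\]
The correlation is positive if $c_0>c_1$ and negative if $c_0<c_1$. Its sign depends neither on the loads nor on the second server. For $c_0\ge c_1$,
\[
\exp\Big(-\frac{2\delta_2x}{c_1+c_2}\Big)\ \le\ \Pb(Z_2>x)\ \le\ \exp\Big(-\frac{2\delta_2x}{c_0+c_2}\Big),
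\]
and for $c_0\le c_1$ both inequalities are reversed.

The right-hand expression is the Regime I approximation, which ignores the first server. It is conservative if the first server is less variable than the arrivals, and optimistic if it is more variable. By (iii), its error grows as the first server slows down.
\end{example}

\begin{example}[Generalized Jackson networks]
Consider two single-server stations with renewal arrivals and independent service times. A customer leaving station $j$ joins the other station with probability $q_j$. Let $\alpha_j$ be the external arrival rates and $\lambda_j=\alpha_j+q_k\lambda_k$ the throughputs. Let $c_{a,j}^2$ and $c_{s,j}^2$ be the squared coefficients of variation of the interarrival and service times. The heavy-traffic limit \cite{Reiman} has
\[
\Sigma_{jj}=\alpha_jc_{a,j}^2+\lambda_jc_{s,j}^2+\lambda_kq_k\big(1-q_k+q_kc_{s,k}^2\big),\qquad
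\Sigma_{12}=-q_1\lambda_1c_{s,1}^2-q_2\lambda_2c_{s,2}^2 .
\]
Substituting and using the traffic equations gives
\[
2a=\sum_{j=1}^2q_j\Big[\alpha_j\big(c_{a,j}^2-1\big)-\Delta\,\lambda_j\big(c_{s,j}^2-1\big)\Big].
\]
Relative to the Jackson network, variability in the arrivals thus pushes the dependence in the positive direction, and variability in the services pushes it in the negative direction.

Suppose that $\Sigma$ is nonsingular and $a\ne0$. Suppose also that, along a heavy-traffic sequence, the scaled stationary queue lengths converge to $Z$ together with their second moments; see \cite{GZ,BL} for sufficient conditions. Then the covariance of the actual queue lengths eventually has the sign of $a$.
\end{example}

\section{Any number of stations}\label{sec:many}

In this section $\Sigma$ may be singular, so the constant-rate servers of \cite{KBM} are included.

\subsection{A signed Burke theorem}

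Split the stations into nonempty sets $U$ and $V$, and use these letters as subscripts for blocks of vectors and matrices.

\begin{theorem}\label{thm:burke}
Suppose that no work is routed from $V$ to $U$, that $A_{UU}=0$, and that $\Sigma_{UU}$ is nonsingular. If $A_{VU}\ge0$, there are random vectors $Z_V^z$, $z\in\R_+^U$, on one probability space with the following properties: $Z_V^z$ is nondecreasing in $z$, and its law is a version of the conditional law of $Z_V$ given $Z_U=z$. In particular,
\[
\Cov\big(g_1(Z_U),g_2(Z_V)\big)\ge0
\]
for all nondecreasing $g_1,g_2$ for which both variables are square integrable. If $A_{VU}\le0$, the same holds with $Z_V^z$ nonincreasing in $z$ and with the covariance inequality reversed.
\end{theorem}

The proof rests on a description of the past input to $V$. Since $R_{UV}=0$, the process $Z_U$ is a Brownian network in its own right. Extend $Y$ to negative times by stationarity, and put
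\[
\hat Z(t)=Z_U(-t),\qquad \hat Y=Y_U\bk,\qquad \hat R=D_{UU}R_{UU}^\top D_{UU}^{-1},\qquad \hat X=\hat Z-\hat Z(0)-\hat R\hat Y .
\]

\begin{lemma}\label{lem:rev}
Under the assumptions in the first sentence of Theorem \ref{thm:burke}, $\hat X$ is a Brownian motion with covariance matrix $\Sigma_{UU}$ and drift $-\hat R\delta_U$, independent of $Z_U(0)$. The pair $(\hat Z,\hat Y)$ solves \eqref{eq:SP} for $\hat X$ and $\hat R$. The free input to $V$ over $(-t,0]$, namely $\xi=X_V\bk+R_{VU}\hat Y$, can be written as
\begin{equation}\label{eq:xi}
\xi=N-2A_{VU}D_{UU}^{-1}\hat Y,
\end{equation}
where the pair $(N,\hat X)$ is independent of $Z_U(0)$.
\end{lemma}

\begin{proof}
By (R4), $\hat Z$ has the law of a Brownian network with reflection matrix $\hat R$. We identify its regulator. By (R3) and Tanaka's formula, the regulator at station $j$ of a nonsingular Brownian network is half the local time of $Z_j$ at zero:
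\[
Y_j(t)=\lim_{\epsilon\downarrow0}\frac{\Sigma_{jj}}{2\epsilon}\int_0^t\mathbf1\{Z_j(r)<\epsilon\}\,dr .
\]
This formula applies to both $Z_U$ and $\hat Z$, and it is invariant under time reversal. So the regulator of $\hat Z$ is $\hat Y$, and $\hat X$ is its driving Brownian motion.

The condition $A_{UU}=0$ says that $R_{UU}+\hat R=2\Sigma_{UU}D_{UU}^{-1}$. Hence
\begin{equation}\label{eq:XU}
X_U\bk=\hat Z(0)-\hat Z-R_{UU}\hat Y=-\hat X-2\Sigma_{UU}D_{UU}^{-1}\hat Y .
\end{equation}
Write $X_V=KX_U+X^\circ$ with $K=\Sigma_{VU}\Sigma_{UU}^{-1}$. The process $X^\circ$ is independent of $X_U$, and therefore of $(Z_U(0),\hat X)$. Put $N=(X^{\circ})\bk-K\hat X$. By \eqref{eq:XU},
\[
\xi=N-\big(2\Sigma_{VU}D_{UU}^{-1}-R_{VU}\big)\hat Y .
\]
Since $R_{UV}=0$, we have $A_{VU}=\Sigma_{VU}-\frac12R_{VU}D_{UU}$, and \eqref{eq:xi} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:burke}]
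Let $\Psi^V$ be the backward map of Section \ref{sec:model} for the reflection matrix $R_{VV}$. Start the whole network at time $-T$ in each of the three ordered states
\[
0\ \le\ (Z_U(-T),0)\ \le\ Z(-T).
\]
The middle one leads to the workload $\Psi^V_T(\xi)$ in $V$ at time $0$. By (R2) this lies between the workloads produced by the other two. Letting $T\to\infty$ gives
\begin{equation}\label{eq:ZV}
Z_V(0)=\Psi^V(\xi).
\end{equation}

The matrix $I-\hat R$ is nonnegative, has zero diagonal, and has spectral radius less than one. So (R1) and (R2) apply to $\hat R$. Let $\hat Y^z$ be the regulator for $\hat X$ and $\hat R$ with initial state $z$, and define
\[
\xi^z=N-2A_{VU}D_{UU}^{-1}\hat Y^z,\qquad Z_V^z=\Psi^V(\xi^z).
\]
By Lemma \ref{lem:rev} and \eqref{eq:ZV}, the law of $Z_V^z$ is a version of the conditional law of $Z_V$ given $Z_U=z$.

If $z\le z'$, then $\hat Y^z-\hat Y^{z'}$ is nondecreasing by (R2). When $A_{VU}\ge0$, it follows that $\xi^{z'}-\xi^z$ is nondecreasing, and \eqref{eq:mono} gives $Z_V^z\le Z_V^{z'}$. When $A_{VU}\le0$ the order is reversed.

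Finally, $\E[g_2(Z_V)\mid Z_U]$ is a monotone function of $Z_U$, whose coordinates are independent by (R4). Harris' inequality gives the sign of the covariance.
\end{proof}

\begin{example}[Lines of any length]
In the line of Section \ref{sec:series}, let $c_0+c_1>0$ and $U=\{1\}$. By \eqref{eq:Aline}, the vector $(Z_2,\dots,Z_n)$ is stochastically increasing in $Z_1$ if $c_0\ge c_1$, and stochastically decreasing if $c_0\le c_1$. This holds for all loads and all $c_2,\dots,c_n$. It also holds if stations $2,\dots,n$ are replaced by any Brownian network that is fed by the output of station 1 and whose own noise is independent of $(S_0,S_1)$.
\end{example}

\subsection{The output of a Brownian queue}

Theorem \ref{thm:burke} describes how the output of a station depends on its workload. We now compare the law of the output with that of the input. In the setting of Section \ref{sec:series}, the centred output of station 1 over $(-t,0]$ is
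\[
O(t)=S_0\bk(t)-Z_1\bk(t)=S_1\bk(t)-\big(Y_1\bk(t)-\delta_1t\big).
\]

\begin{theorem}\label{thm:convex}
Let $c_0+c_1>0$, and let $\Phi$ be a convex Lipschitz functional on $C[0,T]$. If $c_0\ge c_1$, then
\[
\E\,\Phi(S_1)\ \le\ \E\,\Phi(O)\ \le\ \E\,\Phi(S_0).
\]
If $c_0\le c_1$, both inequalities are reversed.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:rev} with $U=\{1\}$. Write $c=c_0+c_1$ and
\[
M(t)=\hat X(t)+\delta_1t,\qquad L(t)=\hat Y(t)-\delta_1t,\qquad J=\frac{c_1S_0\bk+c_0S_1\bk}{c}.
\]
The process $M$ is a driftless Brownian motion with variance parameter $c$, and it is a function of $X_1$. The process $J$ is a Brownian motion with variance parameter $c_0c_1/c$, independent of $X_1$. For $j=0,1$, the process
\[
S_j^*=J+\frac{c_j}{c}M
\]
therefore has the law of $S_j$.

Equation \eqref{eq:XU} gives $S_0\bk-S_1\bk=-M-2L$. Hence
\[
S_0\bk=J-\frac{c_0}{c}(M+2L),\qquad S_1\bk=J+\frac{c_1}{c}(M+2L),\qquad O=J+\frac{c_1}{c}M+\frac{c_1-c_0}{c}L .
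\]
Comparing the coefficients of $J$, $M$ and $L$ shows that, for $\{j,k\}=\{0,1\}$,
\begin{equation}\label{eq:cc}
2c_jO=(c_j+c_k)S_j^*+(c_j-c_k)S_j\bk .
\end{equation}
Both $S_j^*$ and $S_j\bk$ have the law of $S_j$.

If $c_j\ge c_k$, then \eqref{eq:cc} expresses $O$ as a convex combination of $S_j^*$ and $S_j\bk$. So $\sup_{t\le T}|O(t)|$ is integrable, $O$ has mean zero, and $\E\Phi(O)\le\E\Phi(S_j)$.

If $0<c_j\le c_k$, then \eqref{eq:cc} expresses $S_j^*$ as a convex combination of $O$ and $S_j\bk$. Therefore
\[
(c_j+c_k)\E\Phi(S_j)\le2c_j\E\Phi(O)+(c_k-c_j)\E\Phi(S_j),
\]
that is, $\E\Phi(S_j)\le\E\Phi(O)$. If $c_j=0$, the last inequality is Jensen's.
\end{proof}

\begin{corollary}
Consider a line of $n\ge2$ stations with $c_0+c_1>0$. Let $w(c)$ be the mean total stationary workload of the line obtained by deleting station 1 and giving the arrival process variance parameter $c$. Then $\E(Z_2+\dots+Z_n)$ lies between $w(c_0)$ and $w(c_1)$.
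\end{corollary}

\begin{proof}
Let $V=\{2,\dots,n\}$. The free input to station 2 over $(-t,0]$ is $O(t)-S_2\bk(t)-\delta_2t$, and $O$ is independent of $S_2,\dots,S_n$. The sum of the coordinates of $\Psi_T^V(\xi)$ is the last coordinate of $R_{VV}^{-1}\Psi_T^V(\xi)$. By (R1), it is a convex Lipschitz functional of $O$ when $S_2,\dots,S_n$ are fixed. Apply Theorem \ref{thm:convex} and let $T\to\infty$, using \eqref{eq:ZV} and monotone convergence.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:disc}

The skew-symmetry condition has served as a test for product form. For two stations with nonsingular covariance matrix, it also separates positive from negative dependence. The side on which a network lies determines the direction of the error in the product-form and bottleneck approximations. It also determines whether extra capacity at one station lengthens or shortens the queue at the other.

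For three or more stations our results are partial, since Theorem \ref{thm:burke} requires a skew-symmetric upstream part. We do not know whether $A\ge0$ forces all pairwise covariances to be nonnegative, even in a line with $c_0\ge c_1\ge\dots\ge c_{n-1}$. The argument of Section \ref{sec:two} does not extend directly. In Lemma \ref{lem:F} a second-order boundary condition was integrated along a face, and this produces a first-order condition because the face is one-dimensional.

All our results concern the Brownian limit, and hence input with finite variance. Whether the stable limits that arise under infinite variance obey a comparable rule, when service is random, is a further open question.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app}

Let $\pi$ be the law of $Z$, viewed as a measure on $\R^2$. Apply It\^o's formula to $g(Z(t))$ for $g\in C_c^\infty(\R^2)$ and take expectations. This gives the basic adjoint relation of \cite{HW}, which in the sense of distributions reads
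\begin{equation}\label{eq:BAR}
\cL\pi=\delta_1(\partial_1-q_1\partial_2)\nu_1+\delta_2(\partial_2-q_2\partial_1)\nu_2 .
\end{equation}
In the open quadrant $\cL\pi=0$, so $\pi$ has a smooth density $f$ there. By (R3) this density has total mass one, and by the strong minimum principle it is positive.

Fix a small rectangle centred at a point of $\Gamma_2$ and away from $\Gamma_1$. Mollify $\pi$ and $\nu_2$ in the variable $z_1$ only. This gives a measure $\pi^\epsilon$ and a smooth function $\nu^\epsilon(z_1)$. With $H$ the Heaviside function of $z_2$, Equation \eqref{eq:BAR} becomes
\begin{equation}\label{eq:moll}
\cL\pi^\epsilon=\delta_2\nu^\epsilon H''-q_2\delta_2(\partial_1\nu^\epsilon)H' .
\end{equation}
The measure $\pi^\epsilon$ is smooth in $z_1$ with values in measures in $z_2$, and it vanishes for $z_2<0$.

Integrate \eqref{eq:moll} once in $z_2$. This expresses $h_2\partial_2\pi^\epsilon$ in terms of $z_1$-derivatives of $\pi^\epsilon$, their integrals in $z_2$, and smooth multiples of $H$ and $H'$. Hence $\pi^\epsilon$ and all its $z_1$-derivatives are functions of bounded variation in $z_2$. Each further use of the same identity gains one $z_2$-derivative on $\{z_2>0\}$, uniformly up to the boundary. So $\pi^\epsilon=f^\epsilon H$, where $f^\epsilon$ is smooth on $\{z_2\ge0\}$ and $\cL f^\epsilon=0$.

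With all coefficients evaluated at $z_2=0$, we then have
\[
\cL(f^\epsilon H)=h_2f^\epsilon H''+\big(h_2\partial_2f^\epsilon+\Sigma_{12}\partial_1f^\epsilon+m_2f^\epsilon\big)H' .
\]
Comparison with \eqref{eq:moll} gives, on the face,
\[
h_2f^\epsilon=\delta_2\nu^\epsilon,\qquad
h_2\partial_2f^\epsilon+(\Sigma_{12}+q_2h_2)\partial_1f^\epsilon+m_2f^\epsilon=0 .
\]
The second identity is $C_2f^\epsilon=0$. It is a regular oblique derivative condition, because $h_2>0$.

We now use the local Schauder estimates for this problem \cite[Section 6.7]{GT}, with the supremum norm replaced by the $L^1$ norm through the usual interpolation. They bound every derivative of $f^\epsilon$ on a half-disc by a constant times the integral of $f^\epsilon$ over a larger concentric half-disc. The coefficients are constant, so this constant depends neither on $\epsilon$ nor on the centre. Letting $\epsilon\downarrow0$ shows that $f$ is smooth up to $\Gamma_2$, with the stated boundary identities and the same estimate.

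The face $\Gamma_1$ is treated in the same way. If $|z|\ge2\eta$, the disc of radius $\eta$ about $z$ meets at most one face. The boundary estimates and the corresponding interior estimate therefore give \eqref{eq:local}. \qed

\end{document}
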